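# Tight Bounds for Collision Finding and Set Identification with Constrained Quantum Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m$-constrained quantum oracle answers a superposition query on at most $m$ of $K$ items, and that subset must be chosen classically. The oracle was introduced for best arm identification, where width $m$ saves a factor of $\sqrt m$. We determine what width is worth when the answer is a set of $k$ items, for any fixed $k$.

Let the items have uniformly random values from an alphabet of size $q$. Consider any relation in which every $k-1$ values determine exactly one last value, such as collision or $k$-sum. We find the optimal success probability of $T\le K$ queries, up to a constant factor, for all $K$, $m$ and $q$. When $K\ge T\sqrt m$, it is
$$\Theta\big(\min\{1,\;T^k\min\{T,\,m^{1-2^{-k}}\}/q\}\big).$$
In particular, finding a collision in a large domain takes $\Theta(q^{1/3}+q^{1/2}/m^{3/8})$ queries. Element distinctness with $q\ge K^2$ takes $\Theta(K/m^{1/3})$. The lower bounds allow adaptive, overlapping subsets and unlimited quantum memory. We also treat best set identification from two-level Bernoulli rewards, and give a tight tradeoff between queries and reloads for small memories.

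## 1 Introduction

Quantum query algorithms usually assume that one query can address the whole input in superposition. Wang et al. (2025) removed this assumption in their study of best arm identification (BAI). Their *$m$-constrained oracle* acts coherently on at most $m$ of the $K$ arms. They also describe its digital counterpart, a quantum random access memory of size $m$ that is reloaded from a larger classical memory (DL-QRAM). Their algorithm finds the best arm with $\tilde O(K/(\sqrt m\,\Delta))$ queries, where $\Delta$ is the reward gap.

Behind this model is a general question: how much of a quantum speedup survives at width $m$? The factor $\sqrt m$ is what one gets by searching one block at a time, which is possible because a single arm lies in a single block. Many tasks ask for several items at once. One may want two channels that behave alike, the $k$ devices that work best together, or two inputs with the same hash value. The members of such a set typically lie in different blocks.

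This creates two difficulties. An algorithm must make amplitudes interfere across blocks that it never queries together. A lower bound must cover learners that use measurement outcomes to choose the next subset while keeping the rest of their memory coherent. We overcome both, with the results in Table 1.

| Problem | Classical | Unconstrained quantum | $m$-constrained (this paper) |
|---|---|---|---|
| Collision, random values, $K\ge C\sqrt{mq}$ | $q^{1/2}$ | $q^{1/3}$ | $q^{1/3}+q^{1/2}/m^{3/8}$ |
| $k$-sum, random values, $K\ge C\sqrt m\,q^{1/k}$ | $q^{1/k}$ | $q^{1/(k+1)}$ | $q^{1/(k+1)}+(q/m^{1-2^{-k}})^{1/k}$ |
| Element distinctness, $q\ge K^2$ | $K$ | $K^{2/3}$ | $K/m^{1/3}$ |
| $k$-sum, unique solution, $q\ge2\binom Kk$ | $K$ | $K^{k/(k+1)}$ | $K/m^{1/(k+1)}$ |

Table 1: Query complexities for $m\le K$, tight up to constants. These constants and $C$ depend only on $k$.

Our contributions are the following.

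- We give a nested amplification algorithm (Q-Nest) and a matching lower bound against all $m$-constrained algorithms. Together they determine the optimal success probability for collision, $k$-sum and all other Latin relations on uniformly random values (Section 3).
- We derive the bounds in Table 1. For collisions in a large domain, width of order $q^{4/9}$ is necessary and sufficient for the full quantum speedup (Section 4.1).
- We return to bandits. Suppose each of $K$ candidates has $\Theta(\log K)$ Bernoulli arms with means in $\{1/2,1/2+\Delta\}$, with a large enough constant. Identifying the best $k$ candidates under a worst-case known utility takes $\tilde\Theta(K/(m^{1/(k+1)}\Delta))$ queries (Section 4.2).
- For unique-solution instances with $k\ge2$ and a large alphabet, we find the optimal tradeoff between queries and reloads of a small DL-QRAM. With $O(K)$ words loaded in total and $m=o(K)$, there is no asymptotic speedup (Section 4.3).

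**Related Works.** BAI with an unconstrained oracle was studied by Wang et al. (2021). The model is due to Wang et al. (2025), whose adversary arguments follow one sequence of subsets shared by all instances. Cho et al. (2024, Theorem 3) prove an $O(T\sqrt m/q)$ success bound for search with queries of support at most $m$, which corresponds to our case $k=1$. Their collision algorithms restrict the stored table rather than the queries. We know of no earlier tight bound at general width for $k\ge2$.

The unconstrained column of Table 1 comes from Brassard, Høyer, and Tapp (1998), Aaronson and Shi (2004), Ambainis (2007), Belovs and Špalek (2013), and Zhandry (2019). Collision finding has also been studied with limited quantum queries or depth (Hamoudi, Liu, and Sinha 2024) and with limited space (Magniez and Zur 2026).

Jeffery, Magniez, and de Wolf (2017) show that $k$-sum takes $\Theta((K/p)^{k/(k+1)})$ rounds of $p$ parallel queries. At $p=K/m$, their total query count equals our worst-case bound. Their lower bound does not apply here, because our queries may be fully sequential.

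Our algorithm stores a superposition of queried items, as in Ambainis (2007). It also draws on product-form storage (Childs and Kothari 2012), nested amplification (Buhrman et al. 2005), and lists of unequal sizes (Tani 2009). Our lower bound purifies the input as in Zhandry (2019) and uses the orthogonal-array condition of Belovs and Špalek (2013). Its new ingredient is a separate progress measure for each candidate set, which changes with the classical history.

Collisions show why a new algorithm is needed. For $m\le T^{4/3}$ and a large domain, the numbers of pairs that $T$ queries can examine are, up to constants,
$$\underbrace{T^2}_{\text{classical}}\;\le\;\underbrace{T^2m^{1/2}}_{\text{table and blockwise search}}\;\le\;\underbrace{T^2m^{2/3}}_{\text{nested, equal lists}}\;\le\;\underbrace{T^2m^{3/4}}_{\text{nested, unequal lists (optimal)}}.$$

## 2 Model

### 2.1 Preliminaries

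Throughout, $k\ge1$ is fixed, and hidden constants depend only on $k$.

**Set identification.** There are $K\ge k$ items. Item $i$ has an unknown value $z_i$ in a finite abelian group $\Sigma$ of size $q\ge2$. Each $k$-set $S\subseteq[K]$ has a known relation $\mathcal R_S\subseteq\Sigma^S$. The set $S$ is *good* if $z_S\in\mathcal R_S$, and the task is to output a good set.

We assume that every $\mathcal R_S$ is *Latin*: each assignment to any $k-1$ coordinates has exactly one completion in $\mathcal R_S$. Examples are collision ($z_i=z_j$) and $k$-sum ($\sum_{i\in S}z_i=0$), which includes $k$-XOR.

For uniform $z$, each set is good with probability $1/q$. These events are pairwise independent, as one sees by conditioning on all values except one in $S\setminus S'$. Hence any family of $n\le\lceil q/2\rceil$ sets satisfies
$$\Pr[\text{exactly one member is good}]\ge\frac nq\Big(1-\frac{n-1}q\Big)\ge\frac n{2q}.\tag{1}$$

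**The complexity function.** For real $\tau\in[1,K]$, define
$$\gamma_0=1,\qquad\gamma_j=\min\Big\{\frac K\tau\gamma_{j-1},\ \sqrt{m\gamma_{j-1}}\Big\},\qquad\Phi(\tau)=\tau^k\min\{\tau,\gamma_k\}.\tag{2}$$
By induction, $1=\gamma_0\le\dots\le\gamma_k\le m$. If $K\ge\tau\sqrt m$, then $\gamma_j=m^{1-2^{-j}}$.

### 2.2 Quantum Oracles

Each value $a\in\Sigma$ has a known unitary $U_a$ on a response register. To make a query, the algorithm names a *window* $W\subseteq[K]$ with $|W|\le m$ and applies
$$O_W=\sum_{i\in W}|i\rangle\langle i|\otimes U_{z_i}+\sum_{i\notin W}|i\rangle\langle i|\otimes I.$$
The window is classical, but it may depend on all earlier measurement outcomes. Inverse and controlled queries are allowed. As usual in the query model, other gates and workspace are free, and the workspace stays coherent when the window changes. We count the maximum number of queries over all runs.

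The oracle has *strength* $\eta$ if some operator $U_*$ satisfies $\|U_a-U_*\|\le\eta$ for all $a$.

Our default is the *digital oracle* $U_a|y\rangle=|y+a\rangle$, which is the DL-QRAM query. It has strength $1$, by taking $U_*=0$. The reward oracles of Section 4.2 have strength $2\Delta$.

## 3 Set Identification with the $m$-Constrained Quantum Oracle

We present the subroutines, the algorithm and its guarantee, and then the lower bound.

### 3.1 Key Quantum Subroutines

The algorithm takes lists $L_1,\dots,L_k\subseteq[K]$, which may overlap. It also takes a rule that *marks* tuples in $L_1\times\dots\times L_k$, depending only on the tuple and its values.

List $L_j$ is partitioned into at most $r$ *cells* of size at most $s_j$, where $1\le s_j\le m$. Let $b_j=\min\{r,\lfloor m/s_j\rfloor\}$. The cells of $L_j$ are gathered into at most $\lceil r/b_j\rceil$ *groups* of at most $b_j$ cells each. The items of a group fit in one window.

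**Cell states.** Put $t_j=2\lceil\sqrt{s_j}\rceil$ and $\theta_j=\pi/(2t_j)$, so that $s_j\sin^2\theta_j<1$. Each cell $c$ of $L_j$ has its own register. One query prepares this register in the state
$$|\phi_c\rangle=\sin\theta_j\sum_{i\in c}|i,z_i\rangle+\sqrt{1-|c|\sin^2\theta_j}\;|\bot,0\rangle.$$

Suppose that exactly one tuple $(a_1,\dots,a_k)$ is marked, and let $c_j$ be the cell of $L_j$ containing $a_j$. Let $\mathcal H$ be the $2^k$-dimensional space in which each $c_j$ lies in the span of $|\phi_{c_j}\rangle$ and $|a_j,z_{a_j}\rangle$, and every other cell $c$ is in state $|\phi_c\rangle$. Let $\Lambda_j$ project cell $c_j$ onto $|a_j,z_{a_j}\rangle$.

**Reflection subroutine.** Reflecting every cell of a list would cost about $r$ queries. In $\mathcal H$, only one cell per list can leave its initial state, so it is cheaper to search for that cell.

**Lemma 1** (Performance of Reflect). *There is a circuit $\mathrm{Reflect}_j$, not depending on $z$, that uses $O(\sqrt r+r\sqrt{s_j/m})$ queries and acts on $\mathcal H$ exactly as $2|\phi_{c_j}\rangle\langle\phi_{c_j}|-I$.*

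**Checking subroutine.** Let $\mathrm{Check}_k$ negate each basis state whose cells hold a marked tuple. It reads the stored values and needs no query. For $j=k,\dots,2$, define
$$\mathrm{Check}_{j-1}=(\mathrm{Reflect}_j\,\mathrm{Check}_j)^{t_j}.$$

**Lemma 2** (Performance of Check). *On $\mathcal H$, $\mathrm{Check}_j=I-2\Lambda_1\cdots\Lambda_j$.*

### 3.2 Algorithm Design

Q-Nest amplifies the members of the marked tuple one after another.

**Algorithm 1** Q-Nest: nested amplification with width $m$

```
Input: lists L_1,...,L_k, their cells and groups, and a marking rule
1: Prepare every cell c in state |φ_c>, one group at a time
2: for j = 1,...,k do
3:     Apply (Reflect_j Check_j) a total of t_j/2 times
4: Measure all cells
Output: a marked tuple among the measured items, if there is one
```

Later lists are reflected more often, so they should have smaller cells. For collisions in a large domain with $m\le T^{4/3}$, the best choice is $s_1\approx m^{1/2}$ and $s_2\approx m^{1/4}$.

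### 3.3 Query Complexity Upper Bound

**Theorem 1** (Query complexity of Q-Nest). *With the digital oracle, Q-Nest never outputs an unmarked tuple. If exactly one tuple is marked, it outputs that tuple with probability at least $2^{-k}$. Its number of queries is*
$$O\Big(r+\sum_{j=1}^k\sqrt{s_1\cdots s_j}\,\big(\sqrt r+r\sqrt{s_j/m}\big)\Big).$$

**Theorem 2** (Achievable success probability). *For uniform $z$, Latin relations and $1\le T\le K$, some algorithm with $T$ digital $m$-constrained queries outputs a good set with probability $\Omega(\min\{1,\Phi(T)/q\})$.*

### 3.4 Query Complexity Lower Bound

**Theorem 3** (Lower bound for all algorithms). *Let $z$ be uniform and the relations Latin. Consider any algorithm making $T\ge1$ queries to an $m$-constrained oracle of strength $\eta$. If $\tau=\max\{1,\eta T\}\le K$, then it outputs a good set with probability at most $80k^5\,\Phi(\tau)/q$.*

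For the digital oracle, the optimal success probability is therefore
$$\Theta\big(\min\{1,\Phi(T)/q\}\big).$$
The algorithm of Theorem 2 uses a fixed family of disjoint windows. On these random instances, partition algorithms in the sense of Wang et al. (2025) are thus optimal, up to a constant factor, among all algorithms.

The proof of Theorem 3 counts how often each item appears in a window. Only a few items can appear often, and we treat their values as given away. The other members of a candidate set appear rarely, so only a few contributions to the amplitude of that set can add coherently. Balancing these two effects requires $k$ thresholds, and these give the recursion (2).

## 4 Applications

In this section $m\le K$, and $K$ exceeds a constant depending on $k$. The required success probability is $2/3$ unless stated otherwise.

### 4.1 Collisions, $k$-Sum and Element Distinctness

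**Corollary 1** (Random instances). *Let $z$ be uniform, the relations Latin, and $K\ge Cq^{1/k}$ for a large enough constant $C$. Put $w_j=2^{j-k}$. The digital query complexity of finding a good set is $\Theta(T^*)$, where*
$$T^*=\max\Big\{q^{1/(k+1)},\ \max_{0\le j<k}\Big(\frac q{m^{1-w_j}K^{jw_j}}\Big)^{1/(k-jw_j)}\Big\}.$$
*If also $K\ge\sqrt m\,q^{1/k}$, the terms with $j\ge1$ can be dropped.*

For collisions this reads
$$\Theta\Big(q^{1/3}+\frac{q^{1/2}}{m^{3/8}}+\Big(\frac{q^2}{mK}\Big)^{1/3}\Big).$$
In a large domain, $O(q^{1/3})$ queries suffice exactly when $m=\Omega(q^{4/9})$. The algorithms of Brassard, Høyer, and Tapp (1998) and Ambainis (2007) reach this query count with widths of order $q^{2/3}$ and $q^{1/2}$, respectively.

**Theorem 4** (Worst-case instances). *With the digital oracle:*

*(a) For Latin relations with $q\ge2\binom Kk$, identifying a good set that is promised to be unique takes $\Theta(K/m^{1/(k+1)})$ queries.*

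*(b) For $q\ge K^2$, deciding whether $z_1,\dots,z_K$ are distinct, with no promise, takes $\Theta(K/m^{1/3})$ queries.*

### 4.2 Best Set Identification from Rewards

Suppose that each of $K$ candidates has $d$ Bernoulli arms, for example one for each task it may perform. Arm $(i,c)$ has mean $1/2+\Delta z_{i,c}$, where $z_i\in\{0,1\}^d$ is unknown and $\Delta\in(0,1/4]$ is known. A known function $u(S,z_S)$ gives the utility of each $k$-set. The goal is to identify its maximizer, which is assumed to be unique.

The $Kd$ arms are accessed through the reward oracle of Wang et al. (2025), at most $m$ arms at a time. As in their Appendix G, an arm of mean $\mu$ acts by
$$\begin{pmatrix}\sqrt{1-\mu}&\sqrt\mu\\ \sqrt\mu&-\sqrt{1-\mu}\end{pmatrix}.$$

**Theorem 5** (Best set identification). *For every utility, the best set can be identified with probability $1-\delta$ using*
$$O\Big(\frac{Kd}{m^{1/(k+1)}\Delta}\,\mathrm{polylog}\frac{Kd}\delta\Big)$$
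*queries. If $2^d\ge2\binom Kk$ and $\delta\le1/3$, some utility requires $\Omega(K/(m^{1/(k+1)}\Delta))$ queries.*

The saving $\sqrt m$ for a single arm is thus the first term of the sequence $m^{1/2},m^{1/3},m^{1/4},\dots$. For $k=2$, the hard task is to find two candidates with the same mean rewards.

### 4.3 The Cost of Reloading

An algorithm with windows $W_1,W_2,\dots$ loads $\sum_t|W_t\setminus W_{t-1}|$ words into its DL-QRAM, where $W_0=\emptyset$. Blockwise search gains its factor $\sqrt m$ while loading each word once. For $k\ge2$, a speedup requires repeated loading.

**Theorem 6** (Queries against reloads). *Let $k\ge2$, $\rho\ge1$ and $\rho m\le cK$ for a small enough constant $c>0$. Among algorithms that load at most $\rho K$ words, the problem of Theorem 4(a) has query complexity*
$$\Theta\Big(\frac K{\rho^{2/(k-1)}}+\frac K{m^{1/(k+1)}}\Big).$$

## 5 Conclusion

We determined how width affects the search for a fixed-size set satisfying a Latin relation. On large random instances, width $m$ multiplies the classical success probability by $m^{1-2^{-k}}$, until the unconstrained quantum bound is reached. On unique-solution instances over large alphabets, it divides the query complexity by $m^{1/(k+1)}$.

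These are query bounds, and Q-Nest keeps about $T$ cell registers coherent. Limiting workspace as well as width is a natural next problem. So are relations that are not Latin, such as multicollisions.

## Appendix

- Appendix A proves the upper bounds of Section 3.
- Appendix B proves the lower bound of Section 3.
- Appendix C proves the results of Section 4.

## A Upper Bound Proofs (Theorems 1 and 2)

### A.1 Proof of Key Lemmas

*Proof of Lemma 1.* Exact amplitude amplification finds a unique marked position among $b$ with certainty, using $O(\sqrt b)$ queries (Brassard et al. 2002, Theorem 4). One more query, to the returned position, computes the OR of any string $y\in\{0,1\}^b$ of weight at most one. Applying a sign and uncomputing gives the phase $(-1)^{|y|}$ and restores all ancillas.

Fix a group. The projectors $y_c=I-|\phi_c\rangle\langle\phi_c|$ of its cells commute, so they form an ordinary bit string on each joint eigenspace.

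A phase query to this string applies $2|\phi_c\rangle\langle\phi_c|-I$ to the cell named by a pointer register. To implement it, undo the preparation of that cell, reflect about $|\bot,0\rangle$, and prepare again. Every index involved lies in the group's window. The phase query therefore costs two oracle calls, even when it is controlled and the pointer is in superposition.

Apply the phase circuit to each group of $L_j$ in turn. On $\mathcal H$, we have $y_c=0$ for every cell $c\ne c_j$ of this list. The total action is thus $(-1)^{y_{c_j}}$, as required. The cost is
$$O\big(\lceil r/b_j\rceil\sqrt{b_j}\big)=O\big(r/\sqrt{b_j}\big)=O\big(\sqrt r+r\sqrt{s_j/m}\big).\qquad\square$$

*Proof of Lemma 2.* All stored values in $\mathcal H$ are true values. The case $j=k$ therefore follows from uniqueness of the marked tuple.

Assume the claim for $j$. Both $\mathrm{Reflect}_j$ and $\mathrm{Check}_j$ preserve $\mathcal H$ and commute with $\Lambda_1\cdots\Lambda_{j-1}$. On the kernel of this projector, $\mathrm{Check}_j=I$, and $\mathrm{Reflect}_j^{t_j}=I$ because $t_j$ is even. On its range, $\mathrm{Reflect}_j\mathrm{Check}_j$ is the Grover rotation by $2\theta_j$ in the plane of cell $c_j$. Its $t_j$-th power is the rotation by $\pi$, which is $-I$. □

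### A.2 Proof of Theorem 1

On every input, the prepared cells undergo only controlled reflections about $|\phi_c\rangle$ and diagonal signs. These preserve the span of $|\bot,0\rangle$ and the states $|i,z_i\rangle$. Measured values are therefore true, and any output is marked.

Suppose the marked tuple is unique. Stage $j$ commutes with $\Lambda_1\cdots\Lambda_{j-1}$ and leaves the cells $c_{j+1},\dots,c_k$ unchanged. On the range of $\Lambda_1\cdots\Lambda_{j-1}$, it rotates cell $c_j$ from angle $\theta_j$ to $\theta_j+\pi/2$. The amplitude of $|a_j,z_{a_j}\rangle$ becomes $\cos\theta_j$. Since $\theta_j\le\pi/4$, the success probability is $\prod_j\cos^2\theta_j\ge2^{-k}$.

Preparation costs at most $kr$ queries. Stage $l\le j$ calls $\mathrm{Reflect}_j$ exactly $t_l\cdots t_j/2$ times, and later stages do not call it. As $2\le t_l\le4\sqrt{s_l}$, the total number of calls is at most $t_1\cdots t_j\le4^j\sqrt{s_1\cdots s_j}$. Lemma 1 gives the stated cost. □

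### A.3 Proof of Theorem 2

Use (2) with $\tau=T$. Set $x_j=\min\{T,\gamma_j\}$ and $s_j=\lfloor x_j/x_{j-1}\rfloor$. Since $1\le x_j/x_{j-1}\le\gamma_j/\gamma_{j-1}$,
$$s_j\le K/T,\qquad s_1\cdots s_j\le x_j\le T,\qquad(s_1\cdots s_j)\,s_j\le\gamma_j^2/\gamma_{j-1}\le m.$$
The cost in Theorem 1 is thus $O(r+\sqrt{rT})$. This is at most $T$ when $r=\lfloor cT\rfloor$ for a small enough constant $c\le1/k$.

If $r=0$, then $\Phi(T)\le T^{k+1}=O(1)$, and a fixed guess suffices.

Otherwise choose disjoint lists of sizes $rs_j\le K/k$. They contain
$$r^ks_1\cdots s_k\ge r^k2^{-k}x_k=\Omega(\Phi(T))$$
tuples. Keep all of them if there are at most $\lceil q/2\rceil$, and keep $\lceil q/2\rceil$ of them otherwise. Mark the kept tuples that form good sets. By (1), exactly one is marked with probability $\Omega(\min\{1,\Phi(T)/q\})$. Theorem 1 completes the proof. □

## B Lower Bound Proofs (Theorem 3)

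### B.1 Preliminaries

Replacing $U_a$ by $U_a\oplus U_a^\dagger\oplus I$ absorbs inverses and controls without changing the strength. Increasing $\eta$ if necessary, we assume $\tau=\eta T\ge1$.

**Purification.** Hold $z_i$ in a register that starts in the uniform superposition $|+\rangle$. On this register let $P_i=|+\rangle\langle+|$ and $Q_i=I-P_i$. Write $Q_A=\prod_{i\in A}Q_i$, with $Q_\emptyset=I$.

Let $\Pi_i$ project the algorithm's index register onto $|i\rangle$. Let $O_i=\sum_aU_a\otimes|a\rangle\langle a|$ act on the response register and the register of $z_i$. Then
$$O_W=\sum_{i\in W}\Pi_iO_i+\sum_{i\notin W}\Pi_i.$$
The operator $D_i=O_i-U_*\otimes I$ satisfies
$$\|D_i\|\le\eta,\qquad[Q_i,O_i]=D_iP_i-P_iD_i.\tag{3}$$

Let $V_S$ project onto the inputs for which $S$ is good. It commutes with every $O_i$ and $D_i$. For $i\in S$, the Latin property gives $P_iV_SP_i=P_i/q$, so
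$$\|V_SP_i\|=q^{-1/2}.\tag{4}$$

**The history tree.** Refine the algorithm's operations so that every measurement outcome has a single Kraus operator. Pad short runs with empty windows.

A node $h$ is a sequence of outcomes, and $h^-$ is its parent. A node at depth $t\in[T]$ determines the window $W_h$ of query $t$. A leaf has depth $T+1$ and determines the output. The root and the leaves have $W_h=\emptyset$. A *path* always runs from the root to a leaf.

Let $\psi_h$ be the unnormalized joint state at $h$, before its query. For the children $h'$ of $h$,
$$\psi_{h'}=M_{h'}O_{W_h}\psi_h,\qquad\sum_{h'}M_{h'}^\dagger M_{h'}=I.\tag{5}$$
The operators $M_{h'}$ do not act on the input registers.

### B.2 Proof of Key Lemmas

The first lemma bounds how many input registers the algorithm has disturbed. Put
$$G=\prod_i(I+Q_i/\tau)=\sum_A\tau^{-|A|}Q_A,\qquad g_h=\langle\psi_h|G|\psi_h\rangle.$$
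For every $j\ge0$,
$$\sum_{|A|=j}\sum_i\|Q_A\Pi_i\psi_h\|^2=\sum_{|A|=j}\|Q_A\psi_h\|^2\le\tau^jg_h.\tag{6}$$

**Lemma 3** (Summing over histories). *If $f(h)\ge0$ sums to at most $B$ along every path, then $\sum_hf(h)g_h\le e^2B$.*

*Proof.* By (3), the Hermitian operator $O_i^\dagger Q_iO_i-Q_i$ has norm at most $2\eta$. It commutes with $G_{-i}=\prod_{l\ne i}(I+Q_l/\tau)$, and $0\preceq G_{-i}\preceq G$. Hence
$$O_i^\dagger GO_i\preceq G+(2\eta/\tau)G_{-i}\preceq(1+2/T)G.$$
The same bound holds for $O_W$, which is block diagonal in the index register.

Let $\tilde g_h$ be $g_h$ divided by $(1+2/T)^t$, where $t$ queries precede $h$. Then $\tilde g_{\mathrm{root}}=1$. By (5), the values of $\tilde g$ on the children of $h$ sum to at most $\tilde g_h$. There is therefore a random path that visits each node $h$ with probability at least $\tilde g_h$.

Taking the expected sum of $f$ along this path gives $\sum_hf(h)\tilde g_h\le B$. Finally, $g_h\le e^2\tilde g_h$. □

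A *tracking rule* assigns a subset $A_S(h)\subseteq S$ to each $k$-set $S$ and node $h$. It must satisfy $A_S(\mathrm{root})=S$, and $A_S(h)=\emptyset$ whenever $h$ is a leaf that outputs $S$.

We say that $S$ *switches* at $h$ if $A_S(h)\ne A_S(h^-)$. We say that $S$ is *touched* at $h$ if $A_S(h)\cap W_h\ne\emptyset$.

**Lemma 4** (Tracking). *Give each switch a weight $\sigma_S(h)>0$ and each touch a weight $\omega_S(h)>0$. Suppose that, for every $S$ and every path, the reciprocals of these weights sum to at most $\kappa$. Then the success probability is at most $\kappa(k^2X+4\eta^2Y)/q$, where*
$$X=\sum_{\text{switches }(S,h)}\sigma_S(h)\,\|Q_{A_S(h)\cap A_S(h^-)}\psi_h\|^2,$$
$$Y=\sum_{\text{touches }(S,h)}\omega_S(h)\sum_{i\in A_S(h)}\|Q_{A_S(h)\setminus\{i\}}\Pi_i\psi_h\|^2.$$

*Proof.* Fix $S$ and drop it from the notation. Define
$$v_h=VQ_{A(h)}\psi_h,\qquad\alpha_h=V(Q_{A(h)}-Q_{A(h^-)})\psi_h,\qquad\beta_h=V[Q_{A(h)},O_{W_h}]\psi_h.$$
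Then $v_{\mathrm{root}}=0$. The probability that $S$ is both output and good is at most $\sum_\ell\|v_\ell\|^2$, where $\ell$ ranges over the leaves. By (5), every child $h'$ of $h$ satisfies
$$v_{h'}=M_{h'}O_{W_h}v_h+M_{h'}\beta_h+\alpha_{h'}.\tag{7}$$

**Step 1. Bound a switch.** The vector $\alpha_h$ vanishes unless $S$ switches at $h$. For $B\subseteq A\subseteq S$, adding the elements of $A\setminus B$ one at a time gives
$$Q_B-Q_A=\sum_{i\in A\setminus B}P_iQ_{B_i}$$
for sets $B_i\supseteq B$. Apply this to $A(h)$ and to $A(h^-)$, with $B$ their intersection. There are at most $k$ terms in total. By (4),
$$\|\alpha_h\|^2\le\frac{k^2}q\|Q_{A(h)\cap A(h^-)}\psi_h\|^2.$$

**Step 2. Bound a touch.** Write $A=A(h)$. By (3),
$$\beta_h=\sum_{i\in A\cap W_h}(D_iVP_i-VP_iD_i)\,Q_{A\setminus\{i\}}\Pi_i\psi_h.$$
This vanishes unless $S$ is touched at $h$. Its terms are orthogonal, because they lie in the ranges of different $\Pi_i$. By (3) and (4),
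$$\|\beta_h\|^2\le\frac{4\eta^2}q\sum_{i\in A}\|Q_{A\setminus\{i\}}\Pi_i\psi_h\|^2.$$

**Step 3. Sum over leaves.** Unrolling (7) writes $v_\ell$ as a sum with one vector for each switch and each touch on the path to $\ell$. Each vector is $\alpha_h$ or $\beta_h$, multiplied by the later operators on that path. Apply the Cauchy–Schwarz inequality
$$\Big\|\sum_ny_n\Big\|^2\le\Big(\sum_n1/w_n\Big)\sum_nw_n\|y_n\|^2$$
with the given weights.

By (5), the squared norms of a propagated vector, summed over all leaves below $h$, equal its original squared norm. Thus
$$\sum_\ell\|v_\ell\|^2\le\kappa\Big(\sum_{\text{switches}}\sigma(h)\|\alpha_h\|^2+\sum_{\text{touches}}\omega(h)\|\beta_h\|^2\Big).$$
Insert Steps 1 and 2, and sum over $S$. □

### B.3 Proof of Theorem 3

**Step 1. The bound $\tau^{k+1}$.** Keep $A_S(h)=S$, except at leaves that output $S$. Give switches weight $1$ and touches weight $T$, so that $\kappa=2$. Then $X\le1$. By (6) and Lemma 3,
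$$\eta^2Y\le\eta^2T\cdot\tau^{k-1}\cdot e^2T=e^2\tau^{k+1}.$$
Lemma 4 bounds the success probability by $80k^5\tau^{k+1}/q$. It remains to prove the bound with $\tau^k\gamma_k$ in place of $\tau^{k+1}$.

**Step 2. Count heavy sets.** Let $n_i(h)$ be the number of windows containing $i$ from the root to $h$, inclusive. Put $E_l=\gamma_l/\eta$, so that $E_1\le\dots\le E_k$.

Call a set of size $k-j$ *heavy at $h$* if its members can be listed as $i_{j+1},\dots,i_k$ with $n_{i_l}(h)>E_l$ for every $l$. The empty set is heavy. A heavy set remains heavy at all descendants.

Since $\sum_in_i(h)\le mT$, at most $\min\{K,m\tau/\gamma_l\}$ items have $n_i(h)>E_l$. This number is at most $\tau\gamma_l/\gamma_{l-1}$, because the latter equals $K$ in the first case of (2) and $m\tau/\gamma_l$ in the second. Multiplying over $l>j$, the number of heavy $(k-j)$-sets at any node is at most
$$N_j=\tau^{k-j}\gamma_k/\gamma_j.\tag{8}$$

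**Step 3. Define the rule.** Let $H$ be a largest heavy subset of $S$ at $h$, and write $|H|=k-j$.

Suppose $j\ge1$. Every $i\in S\setminus H$ has $n_i(h)\le E_j$, since otherwise $H\cup\{i\}$ would be heavy. Every $i\in H$ has $n_i(h)>E_j$. Hence
$$H=\{i\in S:n_i(h)>E_j\}.\tag{9}$$
If $j=0$, then $H=S$. In both cases $H$ is unique. Set $A_S(h)=S\setminus H$, except that $A_S(h)=\emptyset$ at a leaf that outputs $S$.

Along a path, uniqueness implies that $H$ changes only when its size grows. The new set has then just become heavy. It contains the old set, by (9) and the order of the thresholds. Thus $A_S$ only shrinks, and $S$ switches at most $k$ times.

While $|A_S|=j$, the set $A_S$ is fixed, and each of its members has appeared in at most $E_j$ windows. So $S$ is touched at most $jE_j$ times during this period. Give these touches weight $E_j$, and give switches weight $1$. We may take $\kappa=2k^2\ge k+\sum_{j=1}^kj$.

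**Step 4. Bound $X$.** Switches caused by the output contribute at most $1$. Every other switch has $S=H\cup A$, where $H$ has just become heavy and $A$ is the new tracked set.

For a fixed $H$ of size $k-j$, the sum over $A$ is at most $\tau^jg_h$ by (6). By (8), at most $N_j$ such sets $H$ become heavy along a path. Lemma 3 gives
$$X\le1+e^2\sum_{j=0}^{k-1}\tau^jN_j\le1+e^2k\,\tau^k\gamma_k.$$

**Step 5. Bound $Y$.** Fix a query node $h$ and the size $j\ge1$ of the tracked set. A term of $Y$ is determined by a heavy $(k-j)$-set, an index $i$, and the $(j-1)$-set $A_S(h)\setminus\{i\}$. By (6) and (8), these terms sum to at most $E_jN_j\tau^{j-1}g_h$.

Every path has $T$ query nodes, so Lemma 3 gives
$$\eta^2Y\le e^2\sum_{j=1}^k\eta^2T\,E_jN_j\tau^{j-1}=e^2k\,\tau^k\gamma_k.$$

By Lemma 4, the success probability is at most
$$2k^2(k^2+e^2k^3+4e^2k)\,\tau^k\gamma_k/q\le80k^5\tau^k\gamma_k/q.\qquad\square$$

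## C Proofs for the Applications

### C.1 Proof of Corollary 1

Let $f(x)=(K/T)x$ and $g(x)=\sqrt{mx}$. Both maps are increasing, so $\gamma_k$ is the minimum at $x=1$ of all $k$-fold compositions of them. Since $g\circ f\le f\circ g$, some minimizing composition applies all copies of $f$ first. Therefore
$$\Phi(T)=\min\Big\{T^{k+1},\ K^k,\ \min_{0\le j<k}m^{1-w_j}K^{jw_j}T^{k-jw_j}\Big\}.$$
When $K\ge q^{1/k}$, it follows that $T^*$ is the least $T\ge1$ with $\Phi(T)\ge q$, and that $T^*\le q^{1/k}$.

Every term other than $K^k$ has exponent at least $1$ in $T$. So $\Phi(T)\le cq$ whenever $1\le T\le cT^*$ and $c\le1$. Theorem 3 now gives the lower bound. Zero queries do not suffice, as they succeed with probability $1/q\le1/2$.

For the upper bound, take a constant number of disjoint parts of $[K]$, each of size $\Theta(K)$ and at least $\max\{k,q^{1/k}\}$. On each part, Theorem 2 succeeds with constant probability using $O(T^*)$ queries, and $k$ more queries verify the output. The parts are independent, so enough of them give success probability $2/3$.

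Finally, suppose $K\ge\sqrt m\,q^{1/k}$. Then $\gamma_k=m^{1-2^{-k}}$ for all $T\le q^{1/k}$, which proves the last claim. □

### C.2 Proof of Theorem 4

**Upper bound in (a).** Take $L_j=[K]$ for all $j$, and mark the increasing tuples that form good sets. For an integer $1\le s\le m^{1/(k+1)}$, set $s_j=s$ and $r=\lceil K/s\rceil$. Then $s^{k+1}\le m$ and $s^k\le r$, so Q-Nest uses $O(K/s)$ queries. Choose $s=\lfloor m^{1/(k+1)}\rfloor$ and repeat $O(1)$ times.

This argument does not use the Latin property. On a subset of $n$ items, with width $\min\{m,n\}$, its cost is
$$O\big(n/m^{1/(k+1)}+n^{k/(k+1)}\big).\tag{10}$$

**Lower bound in (a).** By (1), a correct algorithm succeeds on uniform input with probability at least
$$\binom Kk\Big/(3q)=\Omega(K^k/q).\tag{11}$$
If $\tau\le K$, then (2) gives $\gamma_k\le\sqrt{m(K/\tau)^{k-1}}$. Theorem 3 and (11) imply $m\,\tau^{k+1}K^{k-1}=\Omega(K^{2k})$. Whether or not $\tau\le K$, we conclude that
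$$\max\{1,\eta T\}=\Omega(K/m^{1/(k+1)}).\tag{12}$$
The right side exceeds $1$ for large $K$. Taking $\eta=1$ proves (a).

**Upper bound in (b).** We subsample as in Ambainis (2007), and analyze the subsampling by an injection in the style of Ta-Shma (2015).

Give the items independent levels $\ell_i\ge0$ with $\Pr[\ell_i=t]=2^{-t-1}$, and let $Z_t=\{i:\ell_i\ge t\}$. If a collision exists, we claim that some $Z_t$ contains exactly one colliding pair with probability at least $1/4$.

Given the levels, let $t$ be the largest index for which $Z_t$ contains a collision. Choose a value that occurs twice in $Z_t$. Raise by one the levels of the two highest items with that value, breaking all ties by a fixed rule.

Afterwards, $Z_{t+1}$ contains exactly one colliding pair and $Z_{t+2}$ contains none. The raised pair can therefore be recovered, so this map on level vectors is injective. It multiplies probabilities by $1/4$, which proves the claim.

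Run the algorithm of (a) on every $Z_t$ with at least two items. It never reports a false collision. By (10) and Jensen's inequality, the expected cost is
$$\sum_{t\ge0}O\big(2^{-t}K/m^{1/3}+(2^{-t}K)^{2/3}\big)=O(K/m^{1/3}).$$
Repeat a constant number of times, and truncate using Markov's inequality.

**Lower bound in (b).** Suppose that $D$ queries decide distinctness. We solve (a) for collisions over an alphabet of size $K^2-K$. This leaves $K$ spare symbols.

Split the items into $B$ nearly equal parts, where $B$ is a constant. For each pair of parts, replace all values outside them by distinct spare symbols. Test distinctness with $O(\log B)$ repetitions. Each query to the modified input costs at most two original queries on the same window.

With probability at least $0.9$, this locates $O(K/B)$ items that contain the collision. The algorithm of (a), repeated enough times, then finds it with probability at least $0.9$. By (10) and $m\le K$, the total cost is
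$$O(B^2\log B)\,D+O(B^{-2/3})\,K/m^{1/3}.$$
For a large enough constant $B$, the lower bound in (a) forces $D=\Omega(K/m^{1/3})$. □

### C.3 Proof of Theorem 5

**Upper bound.** First assume digital access to $z$. We combine threshold updates (Dürr and Høyer 1996) with isolation (Valiant and Vazirani 1986).

Start with any $k$-set and read its values. A *sweep* does the following for each $t=1,\dots,\lceil\log_2(4K^k)\rceil$. Keep every $k$-set independently with probability $2^{-t}$. Mark the kept sets whose utility exceeds that of the current set, and run Q-Nest as in Theorem 4(a). At the end of the sweep, adopt the best set found, if any.

Suppose that $n\ge1$ sets beat the current one, and consider the $t$ with $2n\le2^t<4n$. Each of these sets is the only marked set with probability
$$2^{-t}(1-2^{-t})^{n-1}\ge\frac1{8n}.$$
So the sweep finds one of the best $\lceil n/2\rceil$ sets with probability at least $2^{-k}/16$. In that case fewer than $n/2$ better sets remain. By a Chernoff bound, $O(\log(K/\delta))$ sweeps reach the optimum with probability $1-\delta/2$.

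It remains to simulate a digital query on a window $W$. For each coordinate $c$, use the at most $m$ arms $W\times\{c\}$. Amplitude estimation distinguishes the two possible means with probability at least $8/\pi^2$ in $O(1/\Delta)$ queries (Brassard et al. 2002, Theorem 12).

Take a coherent majority, add it to the response bit, and uncompute. This gives norm error at most $\xi$ per coordinate with $O(\Delta^{-1}\log(1/\xi))$ queries. Norm errors add, so $\xi=1/\mathrm{poly}(Kd/\delta)$ changes the success probability by at most $\delta/2$.

**Lower bound.** Let $u(S,z_S)=1$ if $\bigoplus_{i\in S}z_i=0$, and let it be $0$ otherwise. This relation is Latin with $q=2^d$, and a unique good set is the unique maximizer.

Regard the coordinate $c$ as part of the response register. A query to $m$ arms is then a controlled query to a window of at most $m$ candidates. The unitaries for means $1/2$ and $1/2+\Delta$ differ in norm by at most $\frac12\arcsin(2\Delta)\le2\Delta$. The oracle therefore has strength $2\Delta$, and (12) gives the claim. □

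### C.4 Proof of Theorem 6

**Upper bound.** Use the algorithm of Theorem 4(a) with cell size $s$. Replace each block $(\mathrm{Reflect}_k\mathrm{Check}_k)^t$ by
$$\prod_g(\mathrm{Reflect}_{k,g}\,\mathrm{Check}_{k,g})^t.$$
Here $g$ ranges over the groups of $L_k$, and $\mathrm{Reflect}_{k,g}$ is the phase circuit of that group. The operator $\mathrm{Check}_{k,g}$ considers only tuples whose last member lies in $g$.

On $\mathcal H$, the factor of the group containing $c_k$ equals the original block, and all other factors are the identity. The action and the query count are unchanged, but the block now loads at most $K$ words.

Each $\mathrm{Reflect}_j$ with $j<k$ also loads at most $K$ words, and preparation loads at most $kK$. By the call counts in Appendix A.2, the algorithm loads $O(s^{(k-1)/2}K)$ words and makes $O(K/s)$ queries.

Take $s=\lfloor c'\min\{\rho^{2/(k-1)},m^{1/(k+1)}\}\rfloor$ for a small constant $c'$. If this is zero, read every item once instead.

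**Lower bound.** The term $K/m^{1/(k+1)}$ follows from Theorem 4(a). For the other term, use Lemma 4 with $\eta=1$ and $\tau=T$. Windows are classical, so we may enforce the loading budget on every path.

Fix $\lambda\ge1$. Declare a set $S$ *retired* from the first node $h$ at which one of the following holds:

1. Two members of $S$ lie in $W_h\cup W_{h^-}$.
2. Some member of $S$ has been loaded more than $\lambda$ times.
3. The node $h$ is a leaf that outputs $S$.

Let $A_S(h)=\emptyset$ if $S$ is retired, and $A_S(h)=S\setminus W_h$ otherwise. No set is ever touched, so $Y=0$.

Before retirement, $S$ switches at most $2k\lambda$ times. Give these switches weight $\lambda$, and give the retirement switch weight $1$. We may take $\kappa=2k+1$.

Consider a switch before retirement. Exactly one member $i$ of $S$ lies in $W_h\cup W_{h^-}$, and it is entering or leaving the window. The two tracked sets intersect in $S\setminus\{i\}$. A path has at most $2\rho K$ entries and exits. By (6) and Lemma 3, these switches contribute $O(\lambda\rho KT^{k-1})$ to $X$.

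Next count the retirements on a path. When condition 1 first holds, one of the two members has just been loaded, and the other lies among at most $2m$ items. So condition 1 retires at most $2\rho mK^{k-1}$ sets. Condition 2 applies to at most $\rho K/\lambda$ items, and so retires at most $\rho K^k/\lambda$ sets. Condition 3 retires at most one.

Each retirement contributes $\|\psi_h\|^2\le g_h$ to $X$. Lemmas 3 and 4 therefore bound the success probability on uniform input by
$$O\Big(\frac{\lambda\rho KT^{k-1}+\rho K^k/\lambda+\rho mK^{k-1}}q\Big).$$
By (11), this must be $\Omega(K^k/q)$. Choose $\lambda$ to be a large constant multiple of $\rho$, and choose the constant in $\rho m\le cK$ small enough. The last two terms then supply less than half of the required probability. Hence $\rho^2T^{k-1}=\Omega(K^{k-1})$, that is, $T=\Omega(K/\rho^{2/(k-1)})$. □
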